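# More ESSs of Large Support than a Polytope Has Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** How many evolutionarily stable states (ESSs) of an $n\times n$ matrix game can use all but $d$ of the pure strategies? The answer is known for $d\le 2$. For larger $d$, ESSs can be generated by perturbing vertices of polytopes, and the Upper Bound Theorem limits that method to $O(n^{\lfloor d/2\rfloor})$ of them, and to $2n-4$ if $d=3$. We show that matrix games do not obey this limit. For every fixed $d\ge2$ and all large $n$ we construct a non-symmetric payoff matrix with at least $(1-o(1))(n/d)^{d/2}$ quasistrict ESSs of support size $n-d$, all with the same payoff. For odd $d$ this exceeds the polytope bound by a factor of order $\sqrt n$. In contrast, a symmetric payoff matrix has at most $4n$ ESSs of support size $n-3$ with any one payoff value. As a consequence, a standard quadratic optimization problem has $O(2^n/n^2)$ isolated global solutions.

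**Keywords** Evolutionary stability · Support size · Upper Bound Theorem · Quadratic optimization

## 1 Introduction

### 1.1 Motivation

Let $u_n(k)$ be the largest number of ESSs of support size $k$ that a real $n\times n$ payoff matrix can have. The study of these numbers, and of their analogues for symmetric matrices (partnership games), goes back to Broom, Cannings and Vickers [5–7,14].

For large supports the basic fact is the exclusion theorem of [14], by which no game has three ESSs of support size $n-1$. Applying it to principal submatrices and double counting gives
$$u_n(n-d)\le \frac2d\binom{n}{d-1}. \tag{1}$$
For $d=2$ this is sharp [6], so $u_n(n-2)=n$. Products of such games [4,6] give lower bounds of order $n^{\lfloor d/2\rfloor}$, and as far as we know no larger order has been obtained. Already for $d=3$ this leaves a gap between linear and quadratic growth.

Bomze and Schachinger [3] developed a systematic way to prescribe the support size. They start from a negative-semidefinite matrix, whose equilibria form a polytope, and perturb it so that many vertices become ESSs. By McMullen's Upper Bound Theorem [12], only $O(n^{\lfloor d/2\rfloor})$ of these vertices have support size $n-d$ (Proposition 1). This is the order that products attain. The same theorem bounds the number of equilibria of nondegenerate bimatrix games [9,10]. It is therefore natural to guess that $n^{\lfloor d/2\rfloor}$ is the true order of $u_n(n-d)$.

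We show that this guess fails for every odd $d\geq3$. Theorem 2 gives
$$u_n(n-d)\ \ge\ \Big\lfloor \sqrt{(n-1)/d}\,\Big\rfloor^{d}\qquad\text{for } d\ge2,\ n\ge 9d+1 .$$
In particular, $u_n(n-3)$ grows at least like $n^{3/2}$. The ESSs for $d=3$ come from points inside two-dimensional faces of a five-dimensional polyhedron. Perturbing points other than vertices was proposed, for a different purpose, in [3, Sect. 3].

Unlike those in [3], our matrices are not symmetric. The ESSs we construct all have the same payoff, and under that condition symmetric matrices behave differently: Theorem 9 gives them a linear upper bound for $d=3$. We do not determine the exact order of $u_n(n-3)$, nor settle the symmetric case with unequal payoffs.

### 1.2 Notation and Preliminaries

We write $[a:b]=\{a,\dots,b\}$. The standard simplex in $\mathbb R^n$ is $\Delta^n$, and $\mathbf e$ and $\mathbf o$ are the vectors of ones and of zeros. For $\mathbf p\in\Delta^n$, let $I(\mathbf p)$ be its support and $Z(\mathbf p)=[1:n]\setminus I(\mathbf p)$.

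Given $\mathsf A\in\mathbb R^{n\times n}$, a state $\mathbf p\in\Delta^n$ is an *ESS* if $\mathbf x^\top\mathsf A\mathbf p\le\mathbf p^\top\mathsf A\mathbf p$ for all $\mathbf x\in\Delta^n$, and if equality for some $\mathbf x\ne\mathbf p$ implies $\mathbf x^\top\mathsf A\mathbf x<\mathbf p^\top\mathsf A\mathbf x$. Its *payoff* is $\lambda=\mathbf p^\top\mathsf A\mathbf p$. The state $\mathbf p$ is a *quasistrict* ESS if
$$(\mathsf A\mathbf p)_i=\lambda\ \text{ for } i\in I(\mathbf p),\qquad (\mathsf A\mathbf p)_i<\lambda\ \text{ for } i\in Z(\mathbf p), \tag{2}$$
$$\mathbf w^\top\mathsf A\mathbf w<0\quad\text{for all }\mathbf w\perp\mathbf e,\ \mathbf w\neq\mathbf o,\text{ that vanish on } Z(\mathbf p). \tag{3}$$
These conditions imply that $\mathbf p$ is an ESS, as one sees by taking $\mathbf w=\mathbf x-\mathbf p$. For symmetric $\mathsf A$, the ESSs are exactly the strict local maximizers of $\mathbf x^\top\mathsf A\mathbf x$ over $\Delta^n$ [2].

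The Upper Bound Theorem [12] says that a $d$-dimensional polytope with at most $n$ facets has at most
$$\Phi(n,d)=\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$
vertices. For fixed $d$ this is $O(n^{\lfloor d/2\rfloor})$, and $\Phi(n,3)=2n-4$. We call $\Phi(n,d)$ the *polytope bound*. The following observation serves only for comparison.

**Proposition 1** *Let $\mathsf A=-\mathsf F\mathsf F^\top$ be of order $n$, let $\Pi=\Delta^n\cap\ker\mathsf F^\top$ be nonempty, and let $1\le d<n$. Then at most $\Phi(n,d)$ vertices of $\Pi$ have support size $n-d$.*

*Proof* Suppose there is such a vertex. By [3, Propositions 1(d) and 6(b)], there is a matrix $\mathsf H$ of rank $n-d-1$ such that all these vertices are also vertices of $\Delta^n\cap\ker\mathsf H^\top$. This polytope is defined by $n$ inequalities in an affine space of dimension $d$. It has a vertex at which exactly $d$ of them are tight, so it is $d$-dimensional, and the Upper Bound Theorem applies. □

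## 2 Main Results

**Theorem 2** *Let $d\ge2$, $m\ge3$ and $n\ge dm^2+1$ be integers. There is a (non-symmetric) real $n\times n$ matrix with at least $m^d$ quasistrict ESSs of support size $n-d$, all with payoff $0$.*

Together with (1) and the formula for $\Phi$, this gives the following.

**Corollary 3** *For every fixed odd $d\ge3$ there is $c_d>0$ such that $u_n(n-d)\ge c_d\sqrt n\,\Phi(n,d)$ for all large $n$. For $n\ge28$,*
$$\Big\lfloor\sqrt{(n-1)/3}\,\Big\rfloor^3\le u_n(n-3)\le \frac{n(n-1)}3 .$$

The proof of Theorem 2 is organized as follows. In Sect. 2.1 we replace games by affine vector fields on polyhedra, so that we can work in a fixed dimension. In Sect. 2.2 we perturb a segment of equilibria in $\mathbb R^5$ into $m$ stable points. In Sect. 2.3 a group of scalings makes $m^2$ copies of this configuration, which share most of their constraints. Section 2.4 assembles the game.

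### 2.1 Stable Points

A *system* on $\mathbb R^N$ consists of an affine field $\mathbf z\mapsto\mathsf B\mathbf z+\mathbf c$ and affine functions $\ell_i(\mathbf z)=\mathbf a_i^\top\mathbf z+b_i$, $i\in[1:\nu]$, called *constraints*. We call $\mathbf z$ a *stable point* with *active set* $J$ if the following hold.

**(S1)** $\ell_i(\mathbf z)=0$ for $i\in J$, and $\ell_i(\mathbf z)>0$ for $i\notin J$.

**(S2)** The vectors $\mathbf a_i$, $i\in J$, are linearly independent, and $\mathsf B\mathbf z+\mathbf c=\sum_{i\in J}\mu_i\mathbf a_i$ with all $\mu_i>0$.

**(S3)** $\mathbf w^\top\mathsf B\mathbf w>0$ for every $\mathbf w\ne\mathbf o$ orthogonal to all $\mathbf a_i$, $i\in J$.

**Lemma 4** *Suppose a system has a stable point with active set $J$.*

*(a) The linear equations*
$$\mathsf B\mathbf z+\mathbf c=\sum_{i\in J}\mu_i\mathbf a_i,\qquad \ell_i(\mathbf z)=0\quad(i\in J) \tag{4}$$
*in the unknowns $(\mathbf z,\boldsymbol\mu_J)$ have a nonsingular matrix. In particular, distinct stable points have distinct active sets.*

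*(b) After any sufficiently small change of the constraints there is still a stable point with active set $J$. It depends continuously on the change.*

*Proof* (a) If $(\mathbf w,\boldsymbol\mu_J)$ solves the homogeneous equations, then $\mathbf w\perp\mathbf a_i$ for $i\in J$, and so $\mathbf w^\top\mathsf B\mathbf w=0$. Hence $\mathbf w=\mathbf o$ by (S3), and then $\boldsymbol\mu_J=\mathbf o$ by (S2).

(b) By (a), the solution of (4) varies continuously. Linear independence and the strict inequalities in (S1) and (S2) persist. So does (S3), by compactness of the unit sphere. □

The next lemma combines two standard devices. The first is a quadratic penalty, which plays the part of the negative-semidefinite matrix in [3]. The second is an additional strategy with payoff zero, as in the passage from Lotka–Volterra to replicator equations [8].

**Lemma 5** *Consider a system with $\nu$ constraints whose gradients span $\mathbb R^N$. There is a matrix $\mathsf A$ of order $\nu+1$ which, for the active set $J$ of every stable point, has a quasistrict ESS $\mathbf p$ with $Z(\mathbf p)=J$ and payoff $0$.*

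*Proof* Let $\mathsf G$ be the $\nu\times N$ matrix with rows $\mathbf a_i^\top$. Put $\mathsf E=(\mathsf G^\top\mathsf G)^{-1}\mathsf G^\top$ and $\mathsf P=\mathsf I_\nu-\mathsf G\mathsf E$. Then $\mathsf P$ is an orthogonal projector, $\mathsf E\mathsf G=\mathsf I_N$, and both $\mathsf E\mathsf P$ and $\mathsf P\mathsf G$ vanish. For $\tau>0$ define
$$\mathsf M=\mathsf E^\top\mathsf B\mathsf E+\tau\mathsf P,\qquad \mathbf q=\mathsf E^\top\mathbf c-\mathsf M\mathbf b .$$
There are finitely many active sets. It therefore suffices to prove the claim for one set $J$, for all large $\tau$ and then all small values of the parameter $\rho$ introduced below.

Consider the following equations in $\mathbf z$ and a vector $\boldsymbol\mu\in\mathbb R^\nu$ that vanishes outside $J$:
$$\mathsf B\mathbf z+\mathbf c=\mathsf G^\top\boldsymbol\mu,\qquad \mathbf x_J=\mathbf o,\qquad\text{where }\ \mathbf x:=\mathbf b+\mathsf G\mathbf z+\tau^{-1}\mathsf P\boldsymbol\mu .$$
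As $\tau\to\infty$ they tend to (4). For large $\tau$, Lemma 4(a) gives a solution with $\mu_i>0$ for $i\in J$ and $x_i>0$ for $i\notin J$. Since $\mathsf E(\mathbf x-\mathbf b)=\mathbf z$ and $\tau\mathsf P(\mathbf x-\mathbf b)=\mathsf P\boldsymbol\mu$, we get
$$\mathsf M\mathbf x+\mathbf q=\mathsf E^\top\mathsf G^\top\boldsymbol\mu+\mathsf P\boldsymbol\mu=\boldsymbol\mu . \tag{5}$$

Next let $\mathbf k\in\mathbb R^\nu$ be a unit vector with $\mathbf k_J=\mathbf o$. Then
$$\mathbf k^\top\mathsf M\mathbf k=(\mathsf E\mathbf k)^\top\mathsf B(\mathsf E\mathbf k)+\tau\|\mathsf P\mathbf k\|^2 .$$
If $\mathsf P\mathbf k=\mathbf o$, then $\mathbf k=\mathsf G(\mathsf E\mathbf k)$, and the first term is positive by (S3). On the compact set of those $\mathbf k$ for which the first term is nonpositive, $\|\mathsf P\mathbf k\|$ is thus bounded away from zero. Hence, for large $\tau$,
$$\mathbf k^\top\mathsf M\mathbf k>0\qquad\text{whenever }\mathbf k\neq\mathbf o,\ \mathbf k_J=\mathbf o. \tag{6}$$

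Fix such a $\tau$. For $\rho>0$ put
$$\mathsf A=-\begin{pmatrix}\mathsf M&\rho\,\mathbf q\\ \mathbf o^\top&0\end{pmatrix},\qquad \mathbf p=\frac1{1+\rho\,\mathbf e^\top\mathbf x}\begin{pmatrix}\rho\,\mathbf x\\1\end{pmatrix}.$$
Then $Z(\mathbf p)=J$. By (5), $\mathsf A\mathbf p$ is a negative multiple of $(\boldsymbol\mu,0)$, so (2) holds with $\lambda=0$. A vector as in (3) has the form $\mathbf w=(\mathbf k,-\mathbf e^\top\mathbf k)$ with $\mathbf k\neq\mathbf o$ and $\mathbf k_J=\mathbf o$, and
$$\mathbf w^\top\mathsf A\mathbf w=-\mathbf k^\top\mathsf M\mathbf k+\rho\,(\mathbf q^\top\mathbf k)(\mathbf e^\top\mathbf k).$$
By (6), condition (3) holds for all small $\rho$. □

### 2.2 Perturbation

Fix $m\geq3$ and put
$$\sigma=\frac1{5(m+1)^2}.$$
We write the points of $\mathbb R^5$ as $\mathbf z=(u_1,v_1,u_2,v_2,y)$ and use the linear field
$$\mathsf B\mathbf z=\big(\sigma v_1,\ u_1,\ \sigma v_2,\ u_2,\ -(2+\sigma)y\big). \tag{7}$$
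Its quadratic form is
$$\mathbf z^\top\mathsf B\mathbf z=(1+\sigma)(u_1v_1+u_2v_2)-(2+\sigma)y^2. \tag{8}$$

For the three constraints $u_1-y$, $u_2-y$ and $v_1+v_2-2y+1$, every point $(1,s,1,1-s,1)$ with $0<s<1$ satisfies (S1) and (S2). Condition (S3) fails only in the direction of this segment. We now replace each of the first two constraints by $m$ slightly tilted copies.

**Lemma 6** *There are numbers $\varepsilon>0$ and, for $t\in[1:m]$, numbers $\alpha_t>0$, $\beta_t$, $\kappa_t$, $\kappa'_t$ with the following property. The system with field (7) and constraints*
$$\begin{aligned}
f_t(\mathbf z)&=u_1+\alpha_tv_1-\kappa_ty &&(t\in[1:m]),\\
g_t(\mathbf z)&=u_2-\beta_tv_2-\kappa'_ty+\varepsilon &&(t\in[1:m]),\\
h(\mathbf z)&=v_1+v_2-2y+1+\varepsilon(u_1+u_2)
\end{aligned}$$
*has, for each $t\in[1:m]$, a stable point $\mathbf z^t$ with positive coordinates at which exactly $f_t$, $g_t$ and $h$ are active.*

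*Proof* By Lemma 4(b) it is enough to find such points for $\varepsilon=0$. Let $\delta>0$ be small. All $O$-terms refer to $\delta\to0$ with $m$ fixed. Put
$$s_t=\frac t{m+1},\qquad r_t=1-s_t,$$
$$\alpha_t=2\delta r_t,\qquad \beta_t=\delta(2r_t+\sigma),\qquad \theta_t=1+\delta r_t^2 .$$
We determine $s'_t$ from the equation
$$\theta_t\big(2+\sigma(s_t+s'_t)\big)+\sigma(1+\sigma)\big(\alpha_ts_t^2-\beta_t(s'_t)^2\big)=2+\sigma. \tag{9}$$
At $\delta=0$ it has the solution $s_t'=r_t$, and the derivative of its left side with respect to $s'_t$ is $\sigma\ne0$. The implicit function theorem gives a solution $s'_t=r_t+O(\delta)$. Now define
$$U_t=\theta_t+\sigma\alpha_ts_t,\qquad U'_t=\theta_t-\sigma\beta_ts'_t,$$
$$\kappa_t=U_t+\alpha_ts_t,\qquad \kappa'_t=U'_t-\beta_ts'_t,$$
and
$$y_t=\frac1{2-s_t-s'_t},\qquad \mathbf z^t=y_t\,(U_t,\ s_t,\ U'_t,\ s'_t,\ 1).$$
The numbers $U_t,U_t',\kappa_t,\kappa_t',y_t$ are all $1+O(\delta)$. So $\mathbf z^t$ has positive coordinates for small $\delta$.

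*Condition (S1).* By construction $f_t$, $g_t$ and $h$ vanish at $\mathbf z^t$. Let $k\ne t$, so that $(r_t-r_k)^2\ge5\sigma$. As $0<r_ks_k\le\frac14$,
$$\begin{aligned}
f_k(\mathbf z^t)/y_t&=U_t-U_k+\alpha_k(s_t-s_k)\\
&=\delta\big[(r_t-r_k)^2+2\sigma(r_ts_t-r_ks_k)\big]\ \ge\ 4\sigma\delta .
\end{aligned}$$
The function $\chi(r)=2r^2+(1+\sigma)r$ maps $[0,1]$ into $[0,4]$, and therefore
$$\begin{aligned}
g_k(\mathbf z^t)/y_t&=U'_t-U'_k-\beta_k(s'_t-s'_k)\\
&=\delta\big[(r_t-r_k)^2-\sigma\big(\chi(r_t)-\chi(r_k)\big)\big]+O(\delta^2)\ \ge\ \sigma\delta+O(\delta^2).
\end{aligned}$$
Both values are positive for small $\delta$.

*Condition (S2).* The gradients
$$\nabla f_t=(1,\alpha_t,0,0,-\kappa_t),\quad \nabla g_t=(0,0,1,-\beta_t,-\kappa'_t),\quad \nabla h=(0,1,0,1,-2)$$
are linearly independent. Moreover,
$$\mathsf B\mathbf z^t=y_t\big(\sigma s_t\,\nabla f_t+\sigma s'_t\,\nabla g_t+\theta_t\,\nabla h\big).$$
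Indeed, the first and third components agree by (7), and the second and fourth agree by the definitions of $U_t$ and $U'_t$. The fifth requires $\sigma s_t\kappa_t+\sigma s'_t\kappa'_t+2\theta_t=2+\sigma$, which is (9). All three multipliers are positive.

*Condition (S3).* The vectors orthogonal to the three gradients are
$$\mathbf w=\big(\kappa_t\eta-\alpha_t(\eta+\zeta),\ \ \eta+\zeta,\ \ \kappa'_t\eta+\beta_t(\eta-\zeta),\ \ \eta-\zeta,\ \ \eta\big)$$
with $\eta,\zeta\in\mathbb R$. From (8) and $\beta_t-\alpha_t=\sigma\delta$ we obtain
$$\mathbf w^\top\mathsf B\mathbf w=\big(\sigma+O(\delta)\big)\eta^2+O(\delta)\,\eta\zeta+(1+\sigma)\sigma\delta\,\zeta^2 .$$
This binary form has determinant $(1+\sigma)\sigma^2\delta+O(\delta^2)$ and a positive leading coefficient. It is positive-definite for small $\delta$. □

*Remark 1* The matrix $\mathsf B$ would be symmetric for $\sigma=1$. We need $\sigma$ small in the verification of (S1), where $(r_t-r_k)^2$ must dominate the terms carrying a factor $\sigma$.

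### 2.3 Scaling Symmetry

Keep the data of Lemma 6 fixed. For $R>1$ and integers $i,j$, let
$$\mathsf D_{i,j}=R^{2j}\,\mathrm{Diag}\,(R^{i},R^{-i},R^{j},R^{-j},1).$$
These matrices satisfy $\mathsf D_{i,j}\mathsf D_{i',j'}=\mathsf D_{i+i',j+j'}$, and by (7),
$$\mathsf D_{i,j}^\top\,\mathsf B\,\mathsf D_{i,j}=R^{4j}\,\mathsf B. \tag{10}$$
So each of them carries the configuration of Lemma 6 to another configuration for the same field. The copies share constraints, because
$$f_t\circ\mathsf D_{0,j}=R^{2j}f_t\qquad\text{and}\qquad g_t\circ\mathsf D_{i,0}=g_t. \tag{11}$$
For $i,j,t\in[1:m]$ we accordingly define
$$f_{it}=f_t\circ\mathsf D_{i,0}^{-1},\qquad g_{jt}=g_t\circ\mathsf D_{0,j}^{-1},\qquad h_{ij}=h\circ\mathsf D_{i,j}^{-1},\qquad \mathbf z^{ijt}=\mathsf D_{i,j}\,\mathbf z^t .$$

**Proposition 7** *For large $R$, consider the system with field (7) and the $3m^2$ constraints $f_{it},g_{jt},h_{ij}$. Each of the $m^3$ points $\mathbf z^{ijt}$ is stable, with exactly $f_{it}$, $g_{jt}$ and $h_{ij}$ active. The gradients of the constraints span $\mathbb R^5$.*

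*Proof* Fix $i,j,t$ and write $\mathbf z^t=(u_1,v_1,u_2,v_2,y)$. These five numbers are positive and do not depend on $R$. For $i',j',k\in[1:m]$, put $a=i-i'$ and $b=j-j'$. Then
$$\begin{aligned}
f_{i'k}(\mathbf z^{ijt})&=R^{2j}\big(R^{a}u_1+\alpha_kR^{-a}v_1-\kappa_ky\big),\\
g_{j'k}(\mathbf z^{ijt})&=R^{3b}u_2-\kappa'_kR^{2b}y-\beta_kR^{b}v_2+\varepsilon,\\
h_{i'j'}(\mathbf z^{ijt})&=R^{2b}\big(\varepsilon R^{a}u_1+R^{-a}v_1+\varepsilon R^{b}u_2+R^{-b}v_2-2y\big)+1 .
\end{aligned}$$
We examine the three lines as $R\to\infty$.

- For $a=0$ the first line is $R^{2j}f_k(\mathbf z^t)$, which is zero for $k=t$ and positive otherwise. For $a\ne0$ its bracket tends to $+\infty$, since $\alpha_k>0$.
- For $b=0$ the second line is $g_k(\mathbf z^t)$, which is zero for $k=t$ and positive otherwise. It tends to $+\infty$ for $b>0$, and to $\varepsilon>0$ for $b<0$.
- For $a=b=0$ the third line is $h(\mathbf z^t)=0$. In every other case its bracket tends to $+\infty$.

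There are finitely many conditions, so one large $R$ gives (S1) at all the points, with the stated active sets.

Write $\mathsf D=\mathsf D_{i,j}$. By (11), the gradients of $f_{it},g_{jt},h_{ij}$ are positive multiples of $\mathsf D^{-1}\nabla f_t$, $\mathsf D^{-1}\nabla g_t$ and $\mathsf D^{-1}\nabla h$. By (10), $\mathsf B\mathbf z^{ijt}=R^{4j}\mathsf D^{-1}\mathsf B\mathbf z^t$. Thus (S2) passes from $\mathbf z^t$ to $\mathbf z^{ijt}$.

The vectors orthogonal to the three new gradients are the vectors $\mathsf D\mathbf w$ with $\mathbf w\perp\nabla f_t,\nabla g_t,\nabla h$. Hence (S3) also follows from (10).

Finally, suppose that $\mathbf w$ is orthogonal to all $\nabla h_{ij}$. Then
$$\varepsilon R^{-i}w_1+R^iw_2+\varepsilon R^{-j}w_3+R^jw_4-2w_5=0\qquad\text{for all } i,j\in[1:m].$$
For fixed $j$, multiplication by $R^i$ gives a polynomial of degree at most two in $R^i$ with $m\geq3$ roots. So $w_1=w_2=0$. In the same way $w_3=w_4=0$, and then $w_5=0$. □

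*Remark 2* The stable points correspond to the points of the grid $[1:m]^3$, and the constraints to its axis-parallel lines. This is the extremal configuration of the Loomis–Whitney inequality [11], which accounts for the exponent $3/2$.

### 2.4 Construction

We need one more building block, a version of the known case $d=2$. On $\mathbb R^2$ take the field $(z_1,z_2)\mapsto(-2z_1,1)$ and the constraints
$$\ell_i(\mathbf z)=z_2-(2i+1)z_1+i(i+1),\qquad i\in[0:m^2].$$
For $t\in[1:m^2]$ we have $\ell_i(t,t^2)=(t-i)(t-i-1)$. This is zero for $i\in\{t-1,t\}$ and positive otherwise. The two active gradients are independent, their average is the field at $(t,t^2)$, and (S3) is vacuous. This *polygon system* therefore has $m^2$ stable points with two active constraints each, and $m^2+1\le2m^2$ constraints in all.

*Proof of Theorem 2* The direct sum of two systems lives on the product of their spaces. Its field acts separately on the two factors, and it has the constraints of both. A pair of stable points is a stable point of the sum, and its active set is the disjoint union of theirs. If the gradients span in both systems, they span in the sum.

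For even $d$, take the direct sum of $d/2$ polygon systems. For odd $d$, take the direct sum of the system of Proposition 7 and $(d-3)/2$ polygon systems. In both cases there are at most $dm^2$ constraints, and at least $m^d$ stable points with distinct active sets of size $d$. Add copies of the constant constraint $1$, which is never active, until there are $n-1$ constraints. Lemma 5 now gives the matrix. □

**Example 8** For $d=3$ and $m=6$ we obtain a game with $109$ strategies and at least $216$ ESSs of support size $106$, whereas $\Phi(109,3)=214$. For $m=100$ the game has $30001$ strategies and at least $10^6$ ESSs of support size $29998$, against a polytope bound of $59998$.

## 3 Support Size $n-3$ in Partnership Games

The ESSs of Theorem 2 have a common payoff. We now show that for $d=3$ no symmetric matrix can match this. The proof assigns to each ESS one of its unused strategies and a sign, an idea adapted from Seidel's proof of the asymptotic Upper Bound Theorem [13].

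**Theorem 9** *Let $\mathsf A$ be a symmetric matrix of order $n\ge4$, and let $\lambda\in\mathbb R$. At most $4n$ ESSs of $\mathsf A$ have support size $n-3$ and payoff $\lambda$.*

*Proof* Let $X$ be the set of these ESSs. We use the symmetric bilinear form $\langle\mathbf x,\mathbf y\rangle=\mathbf x^\top(\lambda\mathbf e\mathbf e^\top-\mathsf A)\mathbf y$. For $\mathbf p\in X$, let $L_{\mathbf p}$ be the space of vectors vanishing on $Z(\mathbf p)$. We first record three facts.

(i) The functional $\mathbf x\mapsto\langle\mathbf p,\mathbf x\rangle$ is a nonnegative combination of the coordinates $x_i$, $i\in Z(\mathbf p)$. This is the equilibrium condition. In particular, the functional vanishes on $L_{\mathbf p}$, and $\langle\mathbf p,\mathbf p\rangle=0$.

(ii) The form is positive-semidefinite on $L_{\mathbf p}$. Indeed, each $\mathbf x\in L_{\mathbf p}$ is a multiple of $\mathbf p$ plus some $\mathbf w\in L_{\mathbf p}$ with $\mathbf w\perp\mathbf e$. By (i), $\langle\mathbf x,\mathbf x\rangle=-\mathbf w^\top\mathsf A\mathbf w$. This is nonnegative by the ESS condition for the best reply $\mathbf p+s\mathbf w$ with $s>0$ small.

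(iii) If $\mathbf p,\mathbf q\in X$ are distinct, then $\langle\mathbf p,\mathbf q\rangle>0$, and hence $\mathbf q\notin L_{\mathbf p}$. Otherwise (i) gives $\langle\mathbf p,\mathbf q\rangle=0$. Then $\mathbf q^\top\mathsf A\mathbf p=\mathbf p^\top\mathsf A\mathbf q=\lambda=\mathbf q^\top\mathsf A\mathbf q$, contrary to the ESS condition at $\mathbf p$.

We may assume $|X|\ge3$. By (ii), the form has at most three negative eigenvalues.

*Case 1: there are three negative eigenvalues.* Let $W$ be a three-dimensional subspace on which the form is negative-definite. For $\mathbf p\in X$, (ii) gives $\mathbb R^n=W\oplus L_{\mathbf p}$. So the coordinates $x_i$, $i\in Z(\mathbf p)$, form a basis of the dual space $W^*$.

Fix an index $k$ for which $X_k=\{\mathbf p\in X:p_k=0\}$ is nonempty, and let $W_k$ be the plane $\{\mathbf w\in W:w_k=0\}$. For $\mathbf p\in X_k$ with $Z(\mathbf p)=\{i,j,k\}$, let $C_{\mathbf p}\subset W_k^*$ be the closed convex cone generated by the independent functionals $x_i$ and $x_j$. Let $\psi_{\mathbf p}$ be the restriction of $\langle\mathbf p,\cdot\rangle$ to $W_k$. By (i), $\psi_{\mathbf p}\in C_{\mathbf p}$. We claim that
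$$\psi_{\mathbf q}\notin C_{\mathbf p}\qquad\text{for distinct }\mathbf p,\mathbf q\in X_k. \tag{12}$$

To see this, write $\mathbf q=\mathbf w+\mathbf x$ with $\mathbf w\in W$ and $\mathbf x\in L_{\mathbf p}$. Then $\mathbf w$ agrees with $\mathbf q$ on $Z(\mathbf p)$, so $\mathbf w\in W_k$ and $w_i,w_j\ge0$. Also $\mathbf w\ne\mathbf o$ by (iii). If $\psi_{\mathbf q}\in C_{\mathbf p}$, then $\langle\mathbf q,\mathbf w\rangle\ge0$, and so
$$\langle\mathbf x,\mathbf x\rangle=\langle\mathbf q,\mathbf q\rangle-2\langle\mathbf q,\mathbf w\rangle+\langle\mathbf w,\mathbf w\rangle<0 .$$
This contradicts (ii) and proves (12).

Among three pointed convex cones in the plane that share a ray, one lies in the union of the other two. By (12), a nonzero element of $W_k^*$ therefore belongs to at most two of the cones $C_{\mathbf p}$, $\mathbf p\in X_k$.

Choose $\xi\in W^*$ that is not a multiple of any coordinate functional. For $\mathbf p\in X$, expand $\xi$ in the basis $x_i$, $i\in Z(\mathbf p)$. Two of the three coefficients are both nonnegative or both nonpositive. Give $\mathbf p$ the label $(k,+)$ or $(k,-)$ accordingly, where $k$ is the remaining index. If $\mathbf p$ has label $(k,\pm)$, then the restriction of $\pm\xi$ to $W_k$ is nonzero and lies in $C_{\mathbf p}$. So each of the $2n$ labels is used at most twice, and $|X|\le4n$.

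*Case 2: there are at most two negative eigenvalues.* Fix $\mathbf p_0\in X$, and put $X'=X\setminus\{\mathbf p_0\}$ and $H=\{\mathbf x:\langle\mathbf p_0,\mathbf x\rangle=0\}$. By (i) and (iii), $\mathbf p_0$ and any element of $X'$ span a plane of signature $(1,1)$. The space $H$ is the orthogonal sum of the null line $\mathbb R\mathbf p_0$ and the orthogonal complement of that plane. Hence the form has at most one negative eigenvalue on $H$. There we can write
$$\langle\mathbf x,\mathbf x\rangle=\|\mathsf U\mathbf x\|^2-\vartheta(\mathbf x)^2$$
with $\mathsf U$ and $\vartheta$ linear. The cone $K=\{\mathbf x\in H:\vartheta(\mathbf x)>\|\mathsf U\mathbf x\|\}$ is convex and open in $H$.

For $\mathbf p\in X'$ let $\bar{\mathbf p}=\mathbf p/\langle\mathbf p_0,\mathbf p\rangle$. For distinct $\mathbf p,\mathbf q\in X'$, the vector $\bar{\mathbf q}-\bar{\mathbf p}$ lies in $H$, and the form takes the value $-2\langle\bar{\mathbf p},\bar{\mathbf q}\rangle<0$ on it. So it lies in $K$ or in $-K$.

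By (ii), the subspace $L_{\mathbf p}\cap H$ misses $K$. By separation, some linear functional $\omega_{\mathbf p}$ on $H$ vanishes on $L_{\mathbf p}\cap H$ and is positive on $K$. Extend it to $\mathbb R^n$ by $\omega_{\mathbf p}(\mathbf p)=0$. It then vanishes on $L_{\mathbf p}$, so it is a combination of the coordinates $x_i$, $i\in Z(\mathbf p)$. Since $\omega_{\mathbf p}(\bar{\mathbf q})=\omega_{\mathbf p}(\bar{\mathbf q}-\bar{\mathbf p})$, we obtain
$$\omega_{\mathbf p}(\mathbf q)\,\omega_{\mathbf q}(\mathbf p)<0\qquad\text{for distinct }\mathbf p,\mathbf q\in X'. \tag{13}$$

Label each $\mathbf p\in X'$ as in Case 1, now using the three coefficients of $\omega_{\mathbf p}$. If $\mathbf p\neq\mathbf q$ had the same label $(k,\pm)$, then $p_k=q_k=0$ would give $\pm\omega_{\mathbf p}(\mathbf q)\ge0$ and $\pm\omega_{\mathbf q}(\mathbf p)\ge0$, contrary to (13). Hence $|X|\le2n+1\le4n$. □

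### 3.1 Other Support Sizes

**Corollary 10** *Let $\mathsf A$ be symmetric of order $n$, let $\lambda\in\mathbb R$, and let $1\le k\le n-3$. The number of ESSs with support size $k$ and payoff $\lambda$ is at most*
$$\frac{24}{(k+1)(k+2)}\binom nk .$$
*The total number of ESSs with payoff $\lambda$ is $O(2^n/n^2)$, with an absolute constant. In particular, this bounds the number of isolated global maximizers of $\mathbf x^\top\mathsf A\mathbf x$ over $\Delta^n$.*

*Proof* Let $N_k$ be the number in question. An ESS remains an ESS, with the same payoff, in every principal submatrix that contains its support. Applying Theorem 9 to all principal submatrices of order $k+3$ gives
$$N_k\binom{n-k}3\le4(k+3)\binom n{k+3}.$$
Therefore
$$N_k\le\frac{24}{(k+1)(k+2)}\binom nk=\frac{24}{(n+1)(n+2)}\binom{n+2}{k+2}.$$
These bounds sum to at most $96\cdot2^n/n^2$. Distinct ESSs have distinct supports [1], so support sizes above $n-3$ contribute only $O(n^2)$. Finally, isolated global maximizers are ESSs with a common payoff. □

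For comparison, the supports of all ESSs of a game form an antichain [1], and Sperner's theorem then gives $O(2^n/\sqrt n)$.

*Remark 3* For general payoff matrices, the order of $u_n(n-3)$ now lies between $n^{3/2}$ and $n^2$. For symmetric matrices, Theorem 9 shows that superlinear growth would require an unbounded number of different payoffs, and we do not know whether it occurs. Theorem 2 is useful for small $d$ and does not improve the exponential lower bound of [4] on the total number of ESSs.
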